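\documentclass[lettersize,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm,cite}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RM}{\mathrm{RM}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Capa}{\mathrm{Cap}}
\DeclareMathOperator*{\avg}{avg}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{construction}{Construction}
\newtheorem{exmpl}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Bounded-Weight Reed--Muller Codes Achieve the Shannon Capacity of Binary Asymmetric Channels with Crossover Probabilities at Most $1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The optimal input of an asymmetric channel is in general not uniform, and then no binary linear code achieves its capacity. In this paper, we study the code formed by all Reed--Muller codewords of relative weight at most $\omega\le 1/2$, used without a random coset or a shaping map. We prove that these codes achieve the Shannon capacity of every binary asymmetric channel with crossover probabilities $0\le p\le q\le 1/2$, with vanishing average block error probability under maximum-likelihood decoding. Explicit constant-weight subcodes do the same. More generally, on any binary-input memoryless channel with finite output alphabet, we show that the supremum of their reliable rates is the maximum of $I(X;Y)$ over the inputs with $\Pr(X=1)\le 1/2$ whose equivocation $H(X|Y)$ does not exceed the min-entropy $H_\infty(X)$. This constraint can be active: on the Z-channel with $q=2/3$, the supremum is strictly below capacity.
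\end{abstract}

\begin{IEEEkeywords}
Binary asymmetric channel, Reed--Muller code, constant-weight code, channel capacity, maximum-likelihood decoding.
\end{IEEEkeywords}

\section{Introduction}\label{sec:1}

\IEEEPARstart{T}{he} \emph{binary asymmetric channel} (BAC) is the simplest channel on which the two input symbols are not equally reliable \cite{S1955}. It is memoryless, and its transition probabilities are
\[
W(1|0)=p,\quad W(0|0)=1-p,\qquad W(0|1)=q,\quad W(1|1)=1-q .
\]
We are mainly interested in the range $0\le p\le q\le 1/2$. It contains the range $0<p\le q<1/2$ treated in \cite{GR2022,WFTZ}, as well as the Z-channels ($p=0$) with $q\le1/2$.

Several recent works ask how well a given structured code performs on the BAC under \emph{maximum-likelihood decoding} (MLD). Cotardo and Ravagnani \cite{GR2022} bounded the error probability through the weight distribution and two discrepancy parameters. Wang, Fan, Tang and Zhou \cite{WFTZ} introduced the asymmetric Hamming bidistance and expressed the union bound through its distribution. They computed this distribution for some few-weight codes and for codes from symmetric designs. These families have only polynomially many codewords. It is natural to ask next for an explicit algebraic family that is reliable under MLD at all rates below the capacity of the BAC.

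The first obstacle is that every nonconstant coordinate of a linear code is uniformly distributed, while the optimal input is not. The established remedies, such as Gallager's mapping \cite{Gal} and the polar codes of Honda and Yamamoto \cite{HY}, are analyzed by averaging over random codes or random frozen bits (see \cite{MHU}).

Reed--Muller (RM) codes achieve capacity on the erasure channel \cite{KKMPSU} and on all binary memoryless symmetric channels \cite{RP,AS,AS2,PR,Pf}. For asymmetric channels, what is known is that a \emph{random coset} of an RM code achieves the \emph{uniform-input} rate \cite{PKCR}. Input shaping is listed as an open problem in \cite{PKCR}, where an inner shaping code is suggested. Constrained subcodes of RM codes have been studied for runlength-limited channels \cite{RK}, but the resulting schemes do not reach capacity.

In this paper, we shape the RM code of length $n=2^m$ by discarding its heavy codewords:
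\begin{equation}\label{eq:code}
\B(r,m,\omega)=\{\mathbf x\in \RM(r,m):\wt(\mathbf x)\le \omega n\},\qquad 0<\omega\le 1/2 .
\end{equation}
We determine the supremum $R^*(W)$ of the rates at which these codes have vanishing average error probability under MLD. For every binary-input memoryless channel $W$ with finite output alphabet,
\begin{equation}\label{eq:formula}
R^*(W)=\max\big\{I(X;Y):\ \Pr(X=1)\le \tfrac12,\ \ H(X|Y)\le H_\infty(X)\big\},
\end{equation}
where $H_\infty(X)=-\log\max_x\Pr(X=x)$ (Theorem \ref{thm:formula}). The optimal input of every BAC with $0\le p\le q\le1/2$ satisfies these constraints. Hence the codes \eqref{eq:code}, and also their largest constant-weight subcodes, achieve the Shannon capacity of all these channels (Theorem \ref{thm:bac}). On the Z-channel with $q=2/3$, the codes \eqref{eq:code} do not (Example \ref{ex:2}). We make no claim about the complexity of encoding or decoding.

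The min-entropy enters through a critical weight. If the RM code has limiting rate $1-\lambda$, this weight is $\omega_\lambda=1-2^{-\lambda}$. Above it, the code has the same decoding threshold as a random code of relative weight $\omega$ (Theorem \ref{thm:ach}). Below it, the ones of a typical codeword gather on part of the coordinates, where their density is $\omega_\lambda$. This uneven use of the channel costs information and leads to a strong converse (Theorem \ref{thm:conv}).

Our achievability proof follows the plan of Reeves and Pfister \cite{RP,PR} and of Abbe and Sandon \cite{AS,AS2}. Weak estimates of one bit are obtained from subspaces, combined, and improved by hypercontractivity. Those proofs fix the all-zero codeword and work with independent noise, which is not possible for a nonlinear code on an asymmetric channel. We show instead that, above the critical weight, the conditional expectations associated with subspaces almost commute, and that this can replace independence. The converse rests on the near-equality case of an entropy inequality, which also yields the weight enumerator bound of Samorodnitsky \cite{Sam,HSS}.

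Section \ref{sec:2} fixes notation and lists the results we quote. Section \ref{sec:3} proves the entropy inequality and two bounds on weights. Sections \ref{sec:4} and \ref{sec:5} contain the achievability theorem and the converse. Section \ref{sec:6} derives \eqref{eq:formula} and applies it to the BAC, and Section \ref{sec:7} concludes with open questions.

\section{Preliminaries}\label{sec:2}

Throughout, $\log$ has base $2$ and $h$ is the binary entropy function. Asymptotic statements refer to $m\to\infty$, possibly along a subsequence, and inequalities involving $m$ are claimed for all sufficiently large $m$. Constants may depend on the channel and on the fixed parameters, but not on $m$.

\subsection{Reed--Muller Codes}

For an affine subspace $A\subseteq\F_2^m$ of dimension $j$, let $\RM(r,A)\cong\RM(r,j)$ be the space of functions $A\to\F_2$ of degree at most $r$. It is all of $\F_2^A$ if $r\ge j$. We use the following standard facts \cite{MS}.
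\begin{itemize}
\item $\RM(r,m)$ is invariant under the affine group, has minimum distance $2^{m-r}$, and has dual $\RM(m-r-1,m)$.
\item If $A'$ is an affine hyperplane of $A$, restriction maps $\RM(r,A)$ onto $\RM(r,A')$. The extensions of a given word form a coset of $\RM(r-1,A\setminus A')$.
\item A word of $\RM(r,A)$ padded with zeros lies in $\RM(r+m-j,m)$.
\end{itemize}

The \emph{redundancy} of a linear code is one minus its rate. Unless stated otherwise, $r=r_m$ is such that the redundancy of $\RM(r,m)$ tends to some $\lambda\in(0,1)$. By the central limit theorem, every such $\lambda$ occurs and $r=m/2+O(\sqrt m)$. Moreover, bounded changes of $r$ or $m$ do not affect the limit. We put
\[
\omega_\lambda=1-2^{-\lambda},\qquad \sigma_\lambda=\log\frac{1-\omega_\lambda}{\omega_\lambda}=-\log(2^\lambda-1),
\]
and note that $\lambda/2<\omega_\lambda<1/2$. The line $\sigma_\lambda z$ is tangent to $h(z)-\lambda$ at $z=\omega_\lambda$. Define
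\[
\rho_\lambda(z)=\begin{cases}\sigma_\lambda z,&0\le z\le\omega_\lambda,\\ h(z)-\lambda,&\omega_\lambda\le z\le 1/2,\end{cases}
\qquad \rho_\lambda(1-z)=\rho_\lambda(z).
\]
This function is concave on $[0,1]$ and strictly increasing on $[0,1/2]$.

\subsection{Maximum-Likelihood Decoding and the Bidistance Distribution}

Let $W$ be a binary-input memoryless channel with finite output alphabet. We assume $W(\cdot|0)\ne W(\cdot|1)$, since otherwise the capacity is zero. For $\Pr(X=1)=z$, write
\[
I_W(z)=I(X;Y),\qquad H_W(z)=H(X|Y)=h(z)-I_W(z).
\]
The function $H_W$ is concave, $I_W$ is strictly concave, and the capacity is $\Capa(W)=\max_z I_W(z)$.

The rate of a code $C\subseteq\F_2^n$ is $n^{-1}\log|C|$. As in \cite{WFTZ}, $P_e(C)$ denotes the error probability of MLD for a uniformly chosen codeword, with ties counted as errors. When there is a tie, every decoder errs with conditional probability at least $1/2$. Thus $P_e(C)$ is at most twice the error probability of any decoder.

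Let $A_C(i,j)$ be the number of pairs $(\mathbf x,\mathbf x')\in C^2$ having $i$ positions with $(x_v,x'_v)=(1,0)$ and $j$ positions with $(x_v,x'_v)=(0,1)$. This is the \emph{bidistance distribution} of \cite{WFTZ}. For such a pair, let $P(i,j)$ be the probability that $\mathbf x'$ is at least as likely as the transmitted word $\mathbf x$. The Bhattacharyya bound gives $P(i,j)\le\zeta^{i+j}$, where $\zeta=\sum_y\sqrt{W(y|0)W(y|1)}<1$. Hence, for $C\subseteq\RM(r,m)$, the probability that some other codeword within distance $\Delta$ is at least as likely as the transmitted one is at most
\begin{equation}\label{eq:union}
\frac1{|C|}\sum_{0<i+j\le\Delta}A_C(i,j)P(i,j)\le\sum_{\substack{\mathbf e\in\RM(r,m)\\0<\wt(\mathbf e)\le\Delta}}\zeta^{\wt(\mathbf e)} .
\end{equation}

\subsection{Known Results}

For a linear code $C$ and a set $U$ of coordinates, let $C(U)$ be the subcode supported in $U$. Let $U_t$ contain each coordinate independently with probability $t$, and put $\kappa_C(t)=\E\dim C(U_t)$.

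\begin{lemma}\label{lem:known}
\begin{enumerate}
\item[\rm 1)] {\rm\cite{KKMPSU}} If $C=\RM(r,m)$ has limiting redundancy $\lambda\in(0,1)$ and $t<\lambda$ is fixed, then $\Pr(C(U_t)=\{\mathbf 0\})\to1$.
\item[\rm 2)] {\rm\cite[Theorem 10.21]{OD}} For each finite probability space there is a constant $b_0\ge1$ with the following property. On any power of this space, a sum $f$ of functions of at most $k$ coordinates satisfies $\|f\|_4\le b_0^k\|f\|_2$.
\item[\rm 3)] {\rm\cite[Chapter V]{Pet}} Let $F,G$ be distribution functions with characteristic functions $\widehat F,\widehat G$, and let $G$ have a bounded derivative. For every $t_0>0$, with an absolute implied constant,
\[
\sup|F-G|=O\Big(\int_{-t_0}^{t_0}\frac{|\widehat F(t)-\widehat G(t)|}{|t|}\,dt+\frac{\sup G'}{t_0}\Big).
\]
\item[\rm 4)] {\rm\cite{Mar}} Let $Q$ be a product distribution on $n$ finite coordinates. Any distribution $P$ can be coupled with $Q$ so that the expected Hamming distance is at most $\sqrt{nD(P\|Q)}$.
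\end{enumerate}
\end{lemma}

Adding one coordinate to $U$ changes $\dim C(U)$ by at most one, so $\dim C(U_t)$ has variance at most $n$ by the Efron--Stein inequality. Lemma \ref{lem:known}.1 and Chebyshev's inequality then give, for $C=\RM(r,m)$,
\begin{equation}\label{eq:kappa}
\kappa_C(t)=O(\sqrt n)\ \text{ for fixed } t<\lambda,\qquad \kappa_C(\lambda)=o(n).
\end{equation}
The second estimate follows from the first because $\kappa_C(\lambda)\le\kappa_C(t)+(\lambda-t)n$.

\section{An Entropy Inequality and the Weights of Reed--Muller Codes}\label{sec:3}

\subsection{Adaptive Erasures}

For $z\le 1/2$ put $z'=\min\{1/2,z/\lambda\}$, and for $z>1/2$ put $z'=1-(1-z)'$. Then $\lambda z'\le z$ and $\lambda(1-z')\le1-z$. Define the continuous function
\[
c(z)=h(z)-\lambda h(z').
\]

\begin{lemma}\label{lem:c}
On $[0,1]$ we have $c(z)\le\rho_\lambda(z)\le\sigma_\lambda z$. Moreover, $c(z)=\sigma_\lambda z$ if and only if $z\in\{0,\omega_\lambda\}$.
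\end{lemma}
\begin{proof}
On $[\lambda/2,1/2]$ we have $c=h-\lambda$. This equals $\rho_\lambda$ on $[\omega_\lambda,1/2]$ and lies strictly below the tangent $\sigma_\lambda z$ on $[\lambda/2,\omega_\lambda)$. On $(0,\lambda/2)$,
\[
c''(z)\ln2=\frac1{z(1-z/\lambda)}-\frac1{z(1-z)}>0 .
\]
As $c(0)=0$, convexity gives $c(z)<\sigma_\lambda z$ there as well. Both $c$ and $\rho_\lambda$ are symmetric about $1/2$, and $\rho_\lambda(z)<\sigma_\lambda z$ for $z>\omega_\lambda$. The claims follow.
\end{proof}

The next construction erases a random word so that the erasure pattern is i.i.d., while the erased symbols are as uncertain as possible.

\begin{construction}\label{con}
Let $X$ be a random vector in $\F_2^n$, and let $S_0$ be empty. For $k=1,\dots,n$, proceed as follows.
\begin{enumerate}
\item[\rm 1)] Choose $v_k$ uniformly among the coordinates not yet chosen, and put $Z_k=\Pr(X_{v_k}=1\mid S_{k-1},v_k)$.
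\item[\rm 2)] Erase $X_{v_k}$ with probability $\lambda Z_k'/Z_k$ if it equals $1$, and with probability $\lambda(1-Z_k')/(1-Z_k)$ if it equals $0$.
\item[\rm 3)] Form $S_k$ by appending to $S_{k-1}$ the index $v_k$, followed by an erasure mark if $X_{v_k}$ was erased and by $X_{v_k}$ otherwise.
\end{enumerate}
\end{construction}

\begin{lemma}\label{lem:ent}
Let $\lambda\in(0,1)$, and let $X$ have any distribution on a linear code $C$. Then $\sum_k\E Z_k=\E\,\wt(X)$, $I(X;S_k)\le k$, and
\begin{equation}\label{eq:ent}
H(X)\le\sum_{k=1}^n\E\,c(Z_k)+\kappa_C(\lambda).
\end{equation}
\end{lemma}
\begin{proof}
The first identity follows from $\E Z_k=\E X_{v_k}$. Given $(S_{k-1},v_k)$, an erasure has probability exactly $\lambda$. After an erasure, $X_{v_k}=1$ has probability $Z'_k$. Step $k$ therefore reveals $c(Z_k)\le1$ bits about $X$, and $I(X;S_k)=\sum_{i\le k}\E\,c(Z_i)$.

Since the conditional erasure probability is always $\lambda$, the erased set $U$ is distributed as $U_\lambda$. Given $S_n$, the word $X$ lies in a known coset of $C(U)$. Hence $H(X|S_n)\le\kappa_C(\lambda)$, which gives \eqref{eq:ent}.
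\end{proof}

Take $\Pr(X=\mathbf x)$ proportional to $(2^\lambda-1)^{\wt(\mathbf x)}$ on $C$. Lemmas \ref{lem:c} and \ref{lem:ent} then recover the bound of \cite{Sam,HSS}, valid for every linear code and every $\lambda\in(0,1)$:
\begin{equation}\label{eq:sam}
\log\sum_{\mathbf x\in C}(2^\lambda-1)^{\wt(\mathbf x)}=H(X)-\sigma_\lambda\E\,\wt(X)\le\kappa_C(\lambda).
\end{equation}

\subsection{Two Bounds on the Weight Enumerator}

Bounds of the following type are known \cite{HSS,AS}. We prove the form we need, using the derivative method of Kaufman, Lovett and Porat \cite{KLP}.

\begin{lemma}\label{lem:wt}
Let $\RM(r,m)$ have limiting redundancy $\lambda\in(0,1)$, and fix $a>0$ and $\beta\in[0,1)$.
\begin{enumerate}
\item[\rm 1)] The sum of $\beta^{\wt(\mathbf x)}$ over the nonzero codewords of weight at most $n2^{-a\sqrt m\log m}$ is at most $\exp(-n^{2/5})$.
\item[\rm 2)] If $\beta<2^\lambda-1$, the sum over all nonzero codewords is at most $\exp(-n^{1/3})$.
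\end{enumerate}
\end{lemma}
\begin{proof}
1) Each word $f$ in the sum has weight in $(2^{m-\ell-3},2^{m-\ell-2}]$ for some integer $\ell$ with $a\sqrt m\log m-3\le\ell\le r-2$. For independent uniform $u_1,\dots,u_\ell\in\F_2^m$, consider the derivative
\[
v\mapsto\sum_{J\subseteq\{1,\dots,\ell\}}f\Big(v+\sum_{i\in J}u_i\Big).
\]
At a fixed $v$, it differs from $f(v)$ with probability at most $2^\ell2^{-\ell-2}=1/4$. By Hoeffding's inequality, the majority of $6m+1$ independent derivatives differs from $f$ somewhere with probability at most $2^me^{-3m/4}<1$. Thus $f$ is the majority of some $6m+1$ derivatives.

A derivative has degree at most $r-\ell$, is invariant under translation by each $u_i$, and vanishes if the $u_i$ are dependent. It is therefore specified by $m\ell+\dim\RM(r-\ell,m-\ell)$ bits. Since $r=m/2+O(\sqrt m)$, Hoeffding's inequality gives
\[
\dim\RM(r-\ell,m-\ell)\le2^{m-\ell}\exp(-\Omega(\log^2m)).
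\]
Also $2^{m-\ell}\ge2^{m-r}=n^{1/2-o(1)}$. So the logarithm of the number of words $f$ in this weight range is $o(2^{m-\ell})$, uniformly in $\ell$. Their contribution is at most $\beta^{2^{m-\ell-4}}$. Summing over at most $m$ values of $\ell$ proves the claim.

2) Choose $t<\lambda$ with $\beta<2^t-1$. By \eqref{eq:kappa} and \eqref{eq:sam}, the words of weight above $n^{2/3}$ contribute at most $2^{O(\sqrt n)}\big(\beta/(2^t-1)\big)^{n^{2/3}}$. The other words are covered by 1).
\end{proof}

\section{Reliable Decoding Above the Critical Weight}\label{sec:4}

In this section we fix $\omega\in(\omega_\lambda,1/2]$. Let $P_\omega$ be the i.i.d.\ Bernoulli$(\omega)$ distribution, and let
\[
\mu=P_\omega(\,\cdot\mid\RM(r,m)).
\]
We first decode a single bit when $X\sim\mu$. Afterwards we pass to the uniform distribution on $\B(r,m,\omega)$ and to block errors.

\subsection{Approximate Independence of Subspaces}

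The inequality $\omega>\omega_\lambda$ is equivalent to $1-2\omega<2^{1-\lambda}-1$. Fix $\beta$ strictly between these two numbers, and put $\varepsilon=\exp(-n^{1/3})$.

Call $D$ \emph{admissible} if it is a coset $\mathbf x_0+\RM(s,A)$, where $A$ is an affine subspace and $s\ge r-2$. Let $D^\perp$ be the dual of $\RM(s,A)$, and let $\psi(t)=1-\omega+\omega e^{\mathrm it}$. Poisson summation gives
\begin{equation}\label{eq:poisson}
\sum_{\mathbf x\in D}P_\omega(\mathbf x)e^{\mathrm it\,\wt(\mathbf x)}=\frac{\psi(t)^{|A|}}{|D^\perp|}\big(1+\xi(t)\big),\qquad
\xi(t)=\sum_{\mathbf 0\ne\mathbf u\in D^\perp}(-1)^{\mathbf u\cdot\mathbf x_0}\Big(\frac{1-\omega-\omega e^{\mathrm it}}{\psi(t)}\Big)^{\wt(\mathbf u)} .
\end{equation}
There is a constant $t_0>0$ such that the last fraction has modulus at most $\beta$ for all complex $t$ with $|t|\le t_0$. After padding with zeros, $D^\perp$ lies in $\RM(m-r+1,m)$, whose redundancy tends to $1-\lambda$. Lemma \ref{lem:wt}.2 thus gives $|\xi(t)|\le\varepsilon$ for $|t|\le t_0$, simultaneously for all admissible $D$. In particular,
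\begin{equation}\label{eq:smooth}
1-\varepsilon\le|D^\perp|\,P_\omega(D)\le1+\varepsilon .
\end{equation}
This is a smoothing property of the kind studied in \cite{PB}. Below, $x\approx y$ means $e^{-3m\varepsilon}y\le x\le e^{3m\varepsilon}y$.

\begin{lemma}\label{lem:res}
Let $A'\subseteq A$ be affine subspaces, and let $D$ be a coset of $\RM(s,A)$ with $s\in\{r-1,r\}$. Then the marginal of $P_\omega(\cdot\mid D)$ on $A'$ is pointwise $\approx P_\omega(\cdot\mid D|_{A'})$.
\end{lemma}
\begin{proof}
Suppose first that $A'$ is a hyperplane of $A$. The extensions of each word of $D|_{A'}$ form a coset of $\RM(s-1,A\setminus A')$, which is admissible. By \eqref{eq:smooth}, the two distributions agree up to a factor $(1+\varepsilon)/(1-\varepsilon)\le e^{3\varepsilon}$. The general case needs at most $m$ such steps.
\end{proof}

Let $X\sim\mu$ and let $Y$ be the channel output. Their joint law is invariant under the affine group. From now on, subspaces and hyperplanes are linear, so they contain the coordinate $0$. A \emph{function on $A$} means a function of $(X_v,Y_v)_{v\in A}$, and $E_A$ denotes conditional expectation given these variables. Unmarked norms and inner products are those of $L^2$. Put $\delta=\exp(-n^{1/4})$.

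\begin{lemma}\label{lem:comm}
For all subspaces $A,K\subseteq\F_2^m$, we have $\|E_AE_K-E_{A\cap K}\|\le\delta$.
\end{lemma}
\begin{proof}
Let $\Pi$ be a hyperplane of $\F_2^m$ that does not contain $K$. Given $(X_\Pi,Y_\Pi)$, the rest of $X$ has law $P_\omega(\cdot\mid D)$ for a coset $D$ of $\RM(r-1,\F_2^m\setminus\Pi)$. The restriction $D|_{K\setminus\Pi}$ is a coset of $\RM(r-1,K\setminus\Pi)$. It consists of extensions of $X_{K\cap\Pi}$ within $\RM(r,K)$, and hence of all of them. So it depends only on $X_{K\cap\Pi}$.

By Lemma \ref{lem:res}, the law of $(X_K,Y_K)$ given $(X_\Pi,Y_\Pi)$ is therefore $\approx$ a law that depends only on $(X_{K\cap\Pi},Y_{K\cap\Pi})$. By averaging, the law of $(X_K,Y_K)$ given $(X_{K\cap\Pi},Y_{K\cap\Pi})$ is $\approx$ the same law. With $\eta=e^{6m\varepsilon}-1$, every function $f$ on $K$ thus satisfies $|E_\Pi f-E_{\Pi\cap K}f|\le\eta E_\Pi|f|$. It follows that $\|E_\Pi E_K-E_{\Pi\cap K}\|\le\eta$. This holds trivially when $K\subseteq\Pi$.

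Now write $A=\Pi_1\cap\dots\cap\Pi_k$ with $k\le m$. Induction gives $\|E_{\Pi_1}\cdots E_{\Pi_k}E_K-E_{A\cap K}\|\le m\eta$ for every $K$. Combining this with its special case $K=\F_2^m$ yields $\|E_AE_K-E_{A\cap K}\|\le 2m\eta\le\delta$.
\end{proof}

Let $L_d(A)$ be the linear span of the functions on subspaces of $A$ of dimension at most $d$. In particular, $L_0(A)$ consists of the functions of $(X_0,Y_0)$.

\begin{lemma}\label{lem:spec}
Let $A\neq\{0\}$ be a subspace, let $d\ge0$ be an integer with $2^d\le m$, and let $f$ be a function on $A$.
\begin{enumerate}
\item[\rm 1)] If $f\perp L_d(A)$, then $\avg_\Pi\|E_\Pi f\|^2\le2^{-(d+1)/2}\|f\|^2$, where $\Pi$ runs over the hyperplanes of $A$.
\item[\rm 2)] If $f\in L_d(A)$, then $\|f\|_4\le2b_0^{2^d}\|f\|$, where $b_0\ge1$ depends only on $W$ and $\omega$.
\end{enumerate}
\end{lemma}
\begin{proof}
1) Assume $\|f\|=1$. The operator $T=\avg_\Pi E_\Pi$ is positive semidefinite, and we must bound $\langle f,Tf\rangle$. Let $K$ be the intersection of $3m$ independent uniform hyperplanes of $A$. By Lemma \ref{lem:comm}, $T^{3m}$ is within $3m\delta$ of the average of $E_K$. If $\dim K\le d$, then $E_Kf=0$.

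There are at most $2^{m(d+1)}$ subspaces of dimension $d+1$. Each lies in a uniform hyperplane with probability at most $2^{-(d+1)}$. Hence $\Pr(\dim K>d)\le2^{-2m(d+1)}$. Jensen's inequality for the spectral measure of $f$ now gives
\[
\langle f,Tf\rangle^{3m}\le\langle f,T^{3m}f\rangle\le2^{-2m(d+1)}+3m\delta\le2^{-3m(d+1)/2}.
\]

2) Let $Q$ be the law under which the pairs $(X_v,Y_v)$ are i.i.d., with $X_v\sim\mathrm{Bernoulli}(\omega)$ and $Y_v$ its channel output. Write $f$ as a sum of functions on subspaces of dimension at most $d$, and expand this sum in a product orthonormal basis for $Q$. Each basis function that occurs depends only on such a subspace, and so on at most $2^d\le m$ coordinates. There are $2^{O(m^2)}$ of them, each bounded by $2^{O(m)}$.

A product of at most four of them is a function on a subspace of dimension at most $4d\le r$. On that subspace the RM code is the full space, so the true law is $\approx Q$ by Lemma \ref{lem:res}. Normalize so that $\E_Qf^2=1$, which bounds all coefficients by $1$. Then the second and fourth moments of $f$ differ from those under $Q$ by at most $2^{O(m^2)}\varepsilon=o(1)$. Lemma \ref{lem:known}.2 completes the proof.
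\end{proof}

\subsection{The Bit Error Probability}

Let $\alpha_j$ be the error probability of the maximum a posteriori estimate of $X_0$ from $Y_A$, where $\dim A=j$ and ties are resolved as $0$. By symmetry $\alpha_j$ does not depend on $A$, and it is nonincreasing in $j$.

\begin{lemma}\label{lem:bit}
If $\lambda>H_W(\omega)$, then $\alpha_{m-1}\le2^{-a\sqrt m\log m}$ for some constant $a>0$.
\end{lemma}
\begin{proof}
Put $\gamma=(\lambda-H_W(\omega))/3$ and $j_0=m-\lfloor\gamma\sqrt m\rfloor$.

\smallskip\noindent\textbf{Step 1: a weak estimate.}
Let $\dim A=j_0$ and $N=2^{j_0}$. The rates of $\RM(r,j)$ and $\RM(r,j+1)$ differ by $\binom jr2^{-j-1}\le1/(2\sqrt j)$. So $\RM(r,A)$ has redundancy $\lambda'\ge\lambda-\gamma$. Lemma \ref{lem:res} gives $\Pr(X_v=1)\approx\omega$. Together with \eqref{eq:smooth}, it also gives
\[
\Pr(X_A=\mathbf x)=(1+o(1))2^{\lambda'N}P_\omega(\mathbf x),\qquad \mathbf x\in\RM(r,A).
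\]
Therefore $H(X_A)=N(h(\omega)-\lambda'+o(1))$. On the other hand, translation invariance and data processing give
\begin{align*}
H(X_A)&\ge H(Y_A)-NH(Y_0|X_0)\ge N\big(H(Y_0|Y_{A\setminus\{0\}})-H(Y_0|X_0)\big)\\
&\ge N\big(I(X_0;Y_0)-I(X_0;Y_{A\setminus\{0\}})\big).
\end{align*}
Hence $I(X_0;Y_{A\setminus\{0\}})\ge\lambda'-H_W(\omega)-o(1)\ge\gamma$.

A binary-input channel whose two output laws have total variation distance $\tau$ is a degraded erasure channel of capacity $\tau$. So the laws of $Y_{A\setminus\{0\}}$ given $X_0=1$ and given $X_0=0$ have distance at least $\gamma$. Let $\phi_A$ be the indicator that the first of these laws gives the observed value a larger probability. Then
\[
\E[\phi_A|X_0=1]-\E[\phi_A|X_0=0]\ge\gamma,
\]
and neither conditional mean depends on $A$.

\smallskip\noindent\textbf{Step 2: a small constant error.}
Fix an integer $k$ and a subspace $A^*$ of dimension $j_0+k$. The function $f_A=\phi_A-\E[\phi_A|X_0]$ has norm at most $1$. It is orthogonal to $L_0(A^*)$, because $\phi_A$ is independent of $Y_0$ given $X_0$. Conditional expectations on subspaces preserve this orthogonality.

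Let $A,A'$ run over the $j_0$-dimensional subspaces of $A^*$. A uniform $A'$ is obtained from $A^*$ by passing $k$ times to a uniform hyperplane. Applying Lemma \ref{lem:spec}.1 with $d=0$ at each step gives $\avg_{A'}\|E_{A'}f_A\|^2\le2^{-k/2}$. Consequently,
\[
\Big\|\avg_Af_A\Big\|^2=\avg_{A,A'}\langle E_{A'}f_A,f_{A'}\rangle\le2^{-k/4}.
\]
Estimate $X_0$ by comparing $\avg_A\phi_A$ with the midpoint of its two conditional means. Chebyshev's inequality gives
\begin{equation}\label{eq:start}
\alpha_{j_0+k}\le4\gamma^{-2}2^{-k/4}.
\end{equation}

\smallskip\noindent\textbf{Step 3: a recursion.}
Let $1\le j<m$. In a subspace of dimension $j+1$, take a subspace $K$ of dimension $j-1$ and the three hyperplanes $\Pi_1,\Pi_2,\Pi_3$ containing $K$. Let $f_i$ be the indicator that the estimate of $X_0$ from $Y_{\Pi_i}$ is wrong. It is a function on $\Pi_i$ with $\|f_i\|^2=\alpha_j$. A majority vote and Lemma \ref{lem:comm} give
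\[
\alpha_{j+1}\le\sum_{i<i'}\langle f_i,f_{i'}\rangle\le\sum_{i<i'}\|E_Kf_i\|\,\|E_Kf_{i'}\|+3\delta\alpha_j .
\]
The general linear group is transitive on nested pairs of subspaces of dimensions $j-1$ and $j$. So each $\|E_Kf_i\|^2$ equals the average of $\|E_{K'}f_1\|^2$ over the hyperplanes $K'$ of $\Pi_1$.

Let $1\le2^d\le m$, and let $f'$ be the orthogonal projection of $f_1$ onto $L_d(\Pi_1)$. H\"older's inequality and Lemma \ref{lem:spec}.2 give
\[
\|f'\|^2=\langle f_1,f'\rangle\le\alpha_j^{3/4}\cdot2b_0^{2^d}\|f'\| .
\]
Applying Lemma \ref{lem:spec}.1 to $f_1-f'$, we obtain
\[
\|E_Kf_i\|^2\le8b_0^{2^{d+1}}\alpha_j^{3/2}+2\cdot2^{-(d+1)/2}\alpha_j .
\]
With $b=\log(24b_0^2)$, it follows that
\begin{equation}\label{eq:rec}
\alpha_{j+1}\le\alpha_j\big(2^{b2^d}\alpha_j^{1/2}+5\cdot2^{-d/2}\big).
\end{equation}

\smallskip\noindent\textbf{Step 4: iteration.}
Put $\ell_j=\log(1/\alpha_j)$. We may assume $\ell_j\le m$ for all $j\le m-1$, since otherwise the lemma holds. If $\ell_j\ge4b$, choose $d$ with $\ell_j/(8b)<2^d\le\ell_j/(4b)$. The bracket in \eqref{eq:rec} is then at most $2^{-\ell_j/4}+5\sqrt{8b/\ell_j}$. Hence there is a constant $\ell^*\ge16$ such that
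\[
\ell_j\ge\ell^*\quad\Longrightarrow\quad\ell_{j+1}\ge\ell_j+\tfrac14\log\ell_j .
\]
By \eqref{eq:start}, $\ell_{j_0+k}\ge\ell^*$ for a sufficiently large constant $k$. Let $J=\lfloor\gamma\sqrt m/3\rfloor$. Each of the next $J$ steps adds at least $1$, and each of the $J$ steps after those adds at least $\frac14\log J$. Since $j_0+k+2J\le m-1$, we get $\ell_{m-1}\ge\frac14J\log J$.
\end{proof}

\subsection{The Block Error Probability}

The uniform distribution on $\B=\B(r,m,\omega)$ need not have bounded density with respect to $\mu$. The next lemma shows that its marginal on a hyperplane does, which is why Lemma \ref{lem:bit} uses only half of the outputs.

\begin{lemma}\label{lem:transfer}
The rate of $\B$ tends to $h(\omega)-\lambda$. For a hyperplane $\Pi$ of $\F_2^m$, the marginal on $\Pi$ of the uniform distribution on $\B$ is at most a constant times that of $\mu$. If $\omega<1/2$, some weight class contains a constant fraction of $\B$.
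\end{lemma}
\begin{proof}
If $\omega=1/2$, then $\mu$ is uniform. The code $\RM(r,m)$ is closed under complementation, so $\B$ contains at least half of it, and the claims follow.

Let $\omega<1/2$. Let $D$ be admissible of length $N\in\{n/2,n\}$, and let $F$ be the distribution function of the weight under $P_\omega(\cdot\mid D)$. By \eqref{eq:poisson} and the Schwarz lemma applied to $\xi(t)-\xi(0)$,
\[
\widehat F(t)=\psi(t)^N\,\frac{1+\xi(t)}{1+\xi(0)}=\psi(t)^N+O(\varepsilon|t|),\qquad -t_0\le t\le t_0 .
\]
Let $G$ be the normal distribution with mean $\omega N$ and variance $\omega(1-\omega)N$. If $t_0$ is small enough, Taylor expansion gives $|\psi(t)^N-\widehat G(t)|=O(N|t|^3e^{-\Omega(Nt^2)})$ on this interval. Lemma \ref{lem:known}.3 yields $\sup|F-G|=O(n^{-1/2})$.

In particular, every single weight has probability $O(n^{-1/2})$. Also, for $w=\lfloor\omega n\rfloor$ and a sufficiently large constant $L$,
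\begin{equation}\label{eq:window}
\mu(w-L<\wt(X)\le w)=\Omega(n^{-1/2}).
\end{equation}

Put $\theta=\omega/(1-\omega)<1$ and $\chi(\mathbf x)=\theta^{w-\wt(\mathbf x)}\mathbf 1\{\wt(\mathbf x)\le w\}$. Since $\mu(\mathbf x)$ is proportional to $\theta^{\wt(\mathbf x)}$, the uniform distribution on $\B$ has density $\chi/\E_\mu\chi$ with respect to $\mu$. By \eqref{eq:window}, $\E_\mu\chi=\Omega(n^{-1/2})$. Given $X_\Pi$, the rest of $X$ has law $P_\omega(\cdot\mid D)$ with $D$ admissible. Summing a geometric series therefore gives $\E_\mu[\chi|X_\Pi]=O(n^{-1/2})$. This proves the claim about marginals.

It also shows that $\E_\mu\chi=\Theta(n^{-1/2})$. Thus the $L$ weights in \eqref{eq:window} carry a constant fraction of $\B$. Finally,
\[
|\B|=\frac{P_\omega(\RM(r,m))\,\E_\mu\chi}{\omega^w(1-\omega)^{n-w}},
\]
and \eqref{eq:smooth} gives the rate.
\end{proof}

We can now prove the main result of this section.

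\begin{theorem}\label{thm:ach}
Let $W$ be a binary-input memoryless channel with finite output alphabet. Let $\RM(r,m)$ have limiting redundancy $\lambda$, and let $\omega\in(0,1/2]$ satisfy
\[
H_W(\omega)<\lambda<-\log(1-\omega).
\]
Then the rate of $\B(r,m,\omega)$ tends to $h(\omega)-\lambda$, and
\[
P_e(\B(r,m,\omega))\le2^{-\Omega(\sqrt m\log m)} .
\]
If $\omega<1/2$, both conclusions also hold for a largest constant-weight subcode of $\B(r,m,\omega)$.
\end{theorem}
\begin{proof}
The upper bound on $\lambda$ says that $\omega>\omega_\lambda$, so Lemma \ref{lem:transfer} gives the rate. Let $\alpha=2^{-a\sqrt m\log m}$ be the bound in Lemma \ref{lem:bit}, and let $X$ now be uniform on $\B$.

Fix a hyperplane $\Pi$. Estimate each $X_v$ from $Y_{v+\Pi}$ by translating the rule of Lemma \ref{lem:bit}. By Lemma \ref{lem:transfer} and the translation invariance of $\B$, each estimate is wrong with probability $O(\alpha)$. By Markov's inequality, the resulting word $\hat{\mathbf x}$ is within distance $\sqrt\alpha\,n$ of $X$, except with probability $O(\sqrt\alpha)$.

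Output a most likely word of $\B$ within distance $\sqrt\alpha\,n$ of $\hat{\mathbf x}$. If $X$ lies in this ball but is not returned, then another codeword within distance $2\sqrt\alpha\,n$ of $X$ is at least as likely as $X$. By \eqref{eq:union} and Lemma \ref{lem:wt}.1, this has probability at most $\exp(-n^{2/5})$. Hence $P_e(\B)=O(\sqrt\alpha)$.

An MLD error in a subcode $C\subseteq\B$ is also an MLD error in $\B$. So $P_e(C)\le P_e(\B)|\B|/|C|$, and the last assertion follows from Lemma \ref{lem:transfer}.
\end{proof}

\section{A Strong Converse for All Weights}\label{sec:5}

In this section, $\RM(r,m)$ has limiting redundancy $\lambda\in(0,1)$, and $\omega_m\le1/2$ tends to some $\omega\in(0,1/2]$. We write $\bar\omega=\max\{\omega,\omega_\lambda\}$, so that
\[
\rho_\lambda(\omega)=\frac{\omega}{\bar\omega}\big(h(\bar\omega)-\lambda\big).
\]
By Lemmas \ref{lem:c} and \ref{lem:ent}, \eqref{eq:kappa}, and the concavity of $\rho_\lambda$, every random word $X$ of $\RM(r,m)$ satisfies
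\begin{equation}\label{eq:max}
H(X)\le n\rho_\lambda\big(\E\,\wt(X)/n\big)+o(n).
\end{equation}

\begin{lemma}\label{lem:rate}
The rate of $\B(r,m,\omega_m)$ tends to $\rho_\lambda(\omega)$.
\end{lemma}
\begin{proof}
The upper bound, which is that of \cite{Sam,HSS}, follows from \eqref{eq:max}. For the lower bound, monotonicity and continuity allow us to assume $\omega_m=\omega$. The case $\omega>\omega_\lambda$ is Lemma \ref{lem:transfer}.

Let $\omega\le\omega_\lambda$. Fix $z\in(\omega_\lambda,1/2)$ and an integer $k$, and partition $\F_2^m$ into $2^k$ parallel affine subspaces. Place arbitrary words of $\B(r-k,m-k,z)$ on a fixed choice of $\lfloor2^k\omega/z\rfloor$ of them, and zeros elsewhere. The resulting words lie in $\B(r,m,\omega)$. By Lemma \ref{lem:transfer}, they form a code of limiting rate $2^{-k}\lfloor2^k\omega/z\rfloor(h(z)-\lambda)$. Now let $k\to\infty$ and $z\downarrow\omega_\lambda$.
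\end{proof}

The words just constructed have density close to $\omega_\lambda$ on one region and vanish elsewhere. The proof of the next lemma shows that every distribution of nearly maximal entropy has marginals of this form, once $o(n)$ bits about the word are known.

\begin{lemma}\label{lem:equiv}
Let $X$ be a random word of $\B(r,m,\omega_m)$ with $H(X)\ge n\rho_\lambda(\omega)-o(n)$, and let $Y$ be the channel output. Then
\[
H(X|Y)\ge n\,\frac{\omega}{\bar\omega}\big(H_W(\bar\omega)-\lambda\big)-o(n).
\]
\end{lemma}
\begin{proof}
It suffices to show that
\begin{equation}\label{eq:mi}
I(X;Y)\le n\,\frac{\omega}{\bar\omega}I_W(\bar\omega)+o(n).
\end{equation}
Since $\rho_\lambda$ is strictly increasing on $[0,1/2]$, \eqref{eq:max} implies $\E\,\wt(X)/n\to\omega$. If $\omega\ge\omega_\lambda$, then \eqref{eq:mi} follows from $I(X;Y)\le\sum_vI(X_v;Y_v)$ and the concavity of $I_W$.

Let $\omega<\omega_\lambda$, and apply Construction \ref{con} to $X$, independently of the channel noise. By Lemma \ref{lem:c}, the continuous function $g(z)=\sigma_\lambda z-c(z)$ is nonnegative and vanishes only at $0$ and $\omega_\lambda$. By Lemma \ref{lem:ent},
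\[
\sum_{k=1}^n\E\,g(Z_k)\le\sigma_\lambda\E\,\wt(X)-H(X)+o(n)=o(n).
\]
Bound this sum by $\tau^2n$, where $0<\tau=o(1)$. Then $\E\,g(Z_k)\le\tau$ for some $k\le\lceil\tau n\rceil$.

Put $S=S_{k-1}$ and $z_v=\Pr(X_v=1|S)$. Given $S$, the index $v_k$ is independent of $X$ and uniform on $n-o(n)$ coordinates, and $Z_k=z_{v_k}$. Therefore $\sum_v\E\,g(z_v)=o(n)$.

The continuous function $I_W(z)-zI_W(\omega_\lambda)/\omega_\lambda$ vanishes at both zeros of $g$. By compactness, for each $\eta>0$ it is at most $\eta+M_\eta g(z)$ on $[0,1]$, for some constant $M_\eta$. Hence
\[
I(X;Y)\le I(X;S)+I(X;Y|S)\le k+\sum_v\E\,I_W(z_v)\le n\frac{\omega}{\omega_\lambda}I_W(\omega_\lambda)+\eta n+o(n).
\]
As $\eta$ is arbitrary, \eqref{eq:mi} follows.
\end{proof}

\begin{theorem}\label{thm:conv}
Let $W$ be a binary-input memoryless channel with finite output alphabet. Let $\RM(r,m)$ have limiting redundancy $\lambda\in(0,1)$, and let $\omega_m\in(0,1/2]$ tend to $\omega>0$. If
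\[
\lambda<H_W\big(\max\{\omega,\,1-2^{-\lambda}\}\big),
\]
then $P_e(\B(r,m,\omega_m))\ge1-2^{-\Omega(n)}$.
\end{theorem}
\begin{proof}
We use a standard change of measure (see \cite{TW}). Let $X$ be a uniform codeword and $Y$ its output. If the claim fails, then along a subsequence MLD succeeds with probability $2^{-o(n)}$. Let $(\tilde X,\tilde Y)$ have the law of $(X,Y)$ conditioned on success. Its divergence from the law of $(X,Y)$ is $o(n)$. The chain rule and Lemma \ref{lem:rate} give
\[
H(\tilde X)\ge n\rho_\lambda(\omega)-o(n),\qquad D\big(P_{\tilde Y|\tilde X}\,\big\|\,W^n\,\big|\,P_{\tilde X}\big)=o(n).
\]
Apply Lemma \ref{lem:known}.4 for each value of $\tilde X$. This couples $\tilde Y$ with a true channel output $Y'$ for $\tilde X$, at expected Hamming distance $o(n)$. Since $\tilde X$ is a function of $\tilde Y$, Fano's inequality gives
\[
H(\tilde X|Y')\le\sum_vH(\tilde Y_v|Y'_v)=o(n).
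\]
This contradicts Lemma \ref{lem:equiv}.
\end{proof}

\section{The Largest Reliable Rate and the Binary Asymmetric Channel}\label{sec:6}

\subsection{General Binary-Input Channels}

\begin{definition}
Let $R^*(W)$ be the supremum of the limiting rates of all sequences $\B(r_m,m,\omega_m)$ with $P_e\to0$. Here $r_m$ and $\omega_m\in(0,1/2]$ are arbitrary, and $m$ runs through any infinite set.
\end{definition}

The function $-\log(1-z)-H_W(z)$ is strictly convex. It equals $0$ at $z=0$ and $I_W(1/2)>0$ at $z=1/2$. Let $\omega_0\in[0,1/2)$ be its largest zero in $[0,1/2]$. The function is negative on $(0,\omega_0)$ and positive on $(\omega_0,1/2]$.

\begin{theorem}\label{thm:formula}
For every binary-input memoryless channel $W$ with finite output alphabet,
\[
R^*(W)=\max\big\{I_W(\omega):\ 0\le\omega\le\tfrac12,\ \ H_W(\omega)\le-\log(1-\omega)\big\}.
\]
Rates arbitrarily close to $R^*(W)$ are also achieved by largest constant-weight subcodes of the codes \eqref{eq:code}.
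\end{theorem}
\begin{proof}
The feasible set is $\{0\}\cup[\omega_0,1/2]$. For $\omega\in(\omega_0,1/2)$, Theorem \ref{thm:ach} applies with any $\lambda$ slightly above $H_W(\omega)$. It gives rates arbitrarily close to $I_W(\omega)$, also with constant weight. The lower bound follows by continuity.

Conversely, consider a sequence with $P_e\to0$ and limiting rate $R>0$. Along a subsequence, the redundancy tends to some $\lambda\in[0,1]$ and $\omega_m$ tends to some $\omega$. Since $R>0$, we have $\lambda<1$ and $\omega>0$.

If $\lambda>0$, Theorem \ref{thm:conv} gives $H_W(\bar\omega)\le\lambda\le-\log(1-\bar\omega)$, so $\bar\omega$ is feasible. Lemma \ref{lem:rate} then gives $R\le h(\bar\omega)-\lambda\le I_W(\bar\omega)$.

If $\lambda=0$, we apply Lemma \ref{lem:rate} to RM subcodes of arbitrarily small positive limiting redundancy and obtain $R\ge h(\omega)$. The rate of any code is at most the binary entropy of its mean relative weight, so this mean tends to $\omega$. Fano's inequality now gives $R\le I_W(\omega)$. In particular $H_W(\omega)=0$, so $\omega$ is feasible.
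\end{proof}

\begin{remark}
$(1)$ Let $\omega^*$ be the unique maximizer of $I_W$, and label the inputs so that $\omega^*\le1/2$. Since $h(z)+\log(1-z)=z\log\frac{1-z}{z}$, Theorem \ref{thm:formula} shows that $R^*(W)=\Capa(W)$ if and only if
\begin{equation}\label{eq:crit}
\Capa(W)\ge\omega^*\log\frac{1-\omega^*}{\omega^*}.
\end{equation}

$(2)$ Suppose that $0<\omega<\omega_0$ is prescribed and $\lambda\in(0,1)$. By Theorem \ref{thm:conv}, reliability forces $\omega_\lambda\ge\omega_0$. The limiting rate $\omega\sigma_\lambda$ is then at most $(\omega/\omega_0)I_W(\omega_0)$. This is strictly less than the rate $I_W(\omega)$ of random constant-weight codes.
\end{remark}

\subsection{The Binary Asymmetric Channel}

\begin{lemma}\label{lem:bac}
For the BAC with $0\le p\le q\le1/2$ and $p<1/2$, we have $\omega^*\le1/2$, and \eqref{eq:crit} holds strictly.
\end{lemma}
\begin{proof}
In this proof information is measured in nats. Put
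\[
s=q-p,\qquad u=1-p-q,\qquad x_1=\frac u{1-s},\qquad x_2=\frac u{1+s}.
\]
Then $0<x_2\le x_1\le1$. The condition $q\le1/2$ means $s\le u$, or equivalently $x_2\ge x_1/(1+2x_1)$.

Under the uniform input, the output is Bernoulli$(\frac{1-s}2)$. Let $D_0$ and $D_1$ be the divergences of $W(\cdot|0)$ and $W(\cdot|1)$ from this law. Then $I_W(1/2)=(D_0+D_1)/2$ and $I_W'(1/2)=D_1-D_0$. From $(1+x)\ln(1+x)-x=\sum_{k\ge2}\frac{(-x)^k}{k(k-1)}$ we obtain
\begin{equation}\label{eq:series}
\frac{D_0+D_1}u=\sum_{k=2,4,\dots}\frac{x_1^{k-1}+x_2^{k-1}}{k(k-1)},\qquad
\frac{D_0-D_1}u=\sum_{k=3,5,\dots}\frac{x_1^{k-1}-x_2^{k-1}}{k(k-1)} .
\end{equation}
Thus $D_0\ge D_1$, and so $\omega^*\le1/2$. We claim that
\begin{equation}\label{eq:claim}
D_0-D_1\le x_1x_2(D_0+D_1).
\end{equation}

Divide \eqref{eq:claim} by $u$ and fix $x_1$. By \eqref{eq:series}, the left side decreases and the right side increases with $x_2$. So we may assume $x_2=x_1/(1+2x_1)$, which corresponds to $s=u\in(0,1/2]$. In this case \eqref{eq:claim} reads $D_1-(1-2s^2)D_0\ge0$. Here $W(1|0)=\frac12-s$ and $W(1|1)=\frac12$, and expansion in $s$ gives
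\[
D_1=\sum_{k\ge1}\frac{s^{2k}}{2k},\qquad D_0=\sum_{k\ge1}t_ks^{2k},\qquad t_k=\frac{4^k-2k-1}{2k(2k-1)} .
\]
Hence
\[
D_1-(1-2s^2)D_0=\frac{s^4}3+\frac{s^6}{10}-\sum_{k\ge4}\Big(t_k-2t_{k-1}-\frac1{2k}\Big)s^{2k}.
\]
For $k\ge4$ we have $t_k/t_{k-1}\ge\frac{4(2k-2)(2k-3)}{2k(2k-1)}\ge\frac{15}7$. As $t_3=19/10$, it follows that $t_k-2t_{k-1}\ge19/70>1/(2k)$. The last display divided by $s^6$ is therefore decreasing in $s$. It vanishes at $s=1/2$, where $D_0=2D_1=\ln(4/3)$. This proves \eqref{eq:claim}.

Return to general $p,q$. For $z\le1/2$, the output probability $y=p+uz$ is at most $(1-s)/2\le1/2$. Hence
\[
-I_W''(z)=\frac{u^2}{y(1-y)}\ge4x_1x_2 .
\]
Integrating from $\omega^*$ to $1/2$ gives $2x_1x_2(1-2\omega^*)\le D_0-D_1$. By \eqref{eq:claim},
\[
1-2\omega^*\le I_W(1/2)\le\Capa(W).
\]
If $\omega^*<1/2$, then $\omega^*\ln\frac{1-\omega^*}{\omega^*}<1-2\omega^*$, and we are done. If $\omega^*=1/2$, the right side of \eqref{eq:crit} is $0<\Capa(W)$.
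\end{proof}

\begin{theorem}\label{thm:bac}
Let $W$ be the BAC with $0\le p\le q\le1/2$, and let $0<R<\Capa(W)$. There are orders $r_m$ and a constant $\omega\in(0,1/2)$ such that $\B(r_m,m,\omega)$ has limiting rate at least $R$ and
\[
P_e(\B(r_m,m,\omega))\le2^{-\Omega(\sqrt m\log m)} .
\]
The same holds for a largest constant-weight subcode of $\B(r_m,m,\omega)$.
\end{theorem}
\begin{proof}
Positive capacity implies $p<1/2$. By Lemma \ref{lem:bac}, $H_W(\omega^*)<-\log(1-\omega^*)$. Choose $\omega<1/2$ so close to $\omega^*$ that this inequality holds at $\omega$ and $I_W(\omega)>R$. Then apply Theorem \ref{thm:ach} with $\lambda$ slightly above $H_W(\omega)$.
\end{proof}

Two Z-channels illustrate the two sides of \eqref{eq:crit}.

\begin{exmpl}\label{ex:1}
Let $p=0$ and $q=1/2$. Then $\omega^*=2/5$ and $\Capa(W)=\log(5/4)\approx0.3219$, while the uniform input gives about $0.3113$. We have $H_W(2/5)\approx0.6490$ and $-\log(3/5)\approx0.7370$, so Theorem \ref{thm:ach} applies with $\lambda=0.65$. The words of weight at most $2n/5$ in RM codes of limiting rate $0.35$ thus form reliable codes of limiting rate $h(2/5)-0.65\approx0.3210$.
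\end{exmpl}

\begin{exmpl}\label{ex:2}
Let $p=0$ and $q=2/3$. Then $\omega^*=12/31$, and
\[
\Capa(W)=\log\tfrac{31}{27}\approx0.1993,\qquad \omega^*\log\tfrac{1-\omega^*}{\omega^*}=\tfrac{12}{31}\log\tfrac{19}{12}\approx0.2566 .
\]
Hence \eqref{eq:crit} fails, and no choice of $r_m$ and $\omega_m$ achieves capacity. Numerically, $\omega_0\approx0.418$ and $R^*(W)\approx0.1986$.
\end{exmpl}

\section{Conclusion}\label{sec:7}

We determined the supremum of the reliable rates of bounded-weight Reed--Muller codes under MLD, on every binary-input memoryless channel with finite output alphabet. It is the largest mutual information among the inputs with $\Pr(X=1)\le1/2$ and $H(X|Y)\le H_\infty(X)$. For the BAC with $0\le p\le q\le1/2$ it equals the Shannon capacity, which is thus achieved by codes defined by one degree bound and one weight bound. On the Z-channel with $q=2/3$, the same codes fall short of capacity.

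Some questions remain open. For $\omega\le\omega_\lambda$, we proved that decoding fails when $\lambda<H_W(\omega_\lambda)$, but not that it succeeds when $\lambda>H_W(\omega_\lambda)$. This case does not affect $R^*(W)$, but it matters when a small weight is prescribed. It would also be of interest to obtain a faster decay of the error probability, efficient algorithms, and an analogue of \eqref{eq:formula} for larger input alphabets.

\begin{thebibliography}{99}
\bibitem{AS} E. Abbe and C. Sandon, ``A proof that Reed--Muller codes achieve Shannon capacity on symmetric channels,'' in \textit{Proc. IEEE FOCS}, pp. 177--193, 2023.
\bibitem{AS2} E. Abbe and C. Sandon, ``Reed--Muller codes have vanishing bit-error probability below capacity: a new tighter proof via camellia boosting,'' arXiv:2312.04329, 2023.
\bibitem{GR2022} G. Cotardo and A. Ravagnani, ``Parameters of codes for the binary asymmetric channel,'' \textit{IEEE Trans. Inf. Theory}, vol. 68, no. 5, pp. 2941--2950, 2022.
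\bibitem{Gal} R. G. Gallager, \textit{Information Theory and Reliable Communication}. New York: Wiley, 1968.
\bibitem{HSS} J. Haz{\l}a, A. Samorodnitsky and O. Sberlo, ``On codes decoding a constant fraction of errors on the BSC,'' in \textit{Proc. ACM STOC}, pp. 1479--1488, 2021.
\bibitem{HY} J. Honda and H. Yamamoto, ``Polar coding without alphabet extension for asymmetric models,'' \textit{IEEE Trans. Inf. Theory}, vol. 59, no. 12, pp. 7829--7838, 2013.
\bibitem{KLP} T. Kaufman, S. Lovett and E. Porat, ``Weight distribution and list-decoding size of Reed--Muller codes,'' \textit{IEEE Trans. Inf. Theory}, vol. 58, no. 5, pp. 2689--2696, 2012.
\bibitem{KKMPSU} S. Kudekar, S. Kumar, M. Mondelli, H. D. Pfister, E. \c{S}a\c{s}o\u{g}lu and R. Urbanke, ``Reed--Muller codes achieve capacity on erasure channels,'' \textit{IEEE Trans. Inf. Theory}, vol. 63, no. 7, pp. 4298--4316, 2017.
\bibitem{MS} F. J. MacWilliams and N. J. A. Sloane, \textit{The Theory of Error-Correcting Codes}. Amsterdam: North-Holland, 1977.
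\bibitem{Mar} K. Marton, ``A simple proof of the blowing-up lemma,'' \textit{IEEE Trans. Inf. Theory}, vol. 32, no. 3, pp. 445--446, 1986.
\bibitem{MHU} M. Mondelli, S. H. Hassani and R. Urbanke, ``How to achieve the capacity of asymmetric channels,'' \textit{IEEE Trans. Inf. Theory}, vol. 64, no. 5, pp. 3371--3393, 2018.
\bibitem{OD} R. O'Donnell, \textit{Analysis of Boolean Functions}. Cambridge: Cambridge University Press, 2014.
\bibitem{PB} M. Pathegama and A. Barg, ``Smoothing of binary codes, uniform distributions, and applications,'' \textit{Entropy}, vol. 25, no. 11, art. 1515, 2023.
\bibitem{Pet} V. V. Petrov, \textit{Sums of Independent Random Variables}. Berlin: Springer, 1975.
\bibitem{Pf} H. D. Pfister, ``Yet another proof that Reed--Muller codes achieve capacity,'' arXiv:2612.50946, 2026.
\bibitem{PKCR} H. D. Pfister, N. Kashyap, J.-F. Chamberland and G. Reeves, ``Reed--Muller codes achieve the symmetric capacity on finite-state channels,'' arXiv:2604.15295, 2026.
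\bibitem{PR} H. D. Pfister and G. Reeves, ``Capacity on BMS channels via code symmetry and nesting,'' arXiv:2504.15394, 2025.
\bibitem{RK} V. A. Rameshwar and N. Kashyap, ``Coding schemes based on Reed--Muller codes for $(d,\infty)$-RLL input-constrained channels,'' arXiv:2211.05513, 2022.
\bibitem{RP} G. Reeves and H. D. Pfister, ``Reed--Muller codes on BMS channels achieve vanishing bit-error probability for all rates below capacity,'' \textit{IEEE Trans. Inf. Theory}, vol. 70, no. 2, pp. 920--949, 2024.
\bibitem{Sam} A. Samorodnitsky, ``An improved bound on $\ell_q$ norms of noisy functions,'' arXiv:2010.02721, 2020.
\bibitem{S1955} R. Silverman, ``On binary channels and their cascades,'' \textit{IRE Trans. Inf. Theory}, vol. 1, no. 3, pp. 19--27, 1955.
\bibitem{TW} H. Tyagi and S. Watanabe, ``Strong converse using change of measure arguments,'' \textit{IEEE Trans. Inf. Theory}, vol. 66, no. 2, pp. 689--703, 2020.
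\bibitem{WFTZ} S. Wang, C. Fan, C. Tang and Z. Zhou, ``The asymmetric Hamming bidistance and distributions over binary asymmetric channels,'' arXiv:2604.07730, 2026.
\end{thebibliography}
\end{document}
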